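# The Cost of Root Tracking for Rate-Distortion: Tight Bounds on the Number of Taylor Steps Between Bifurcations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root tracking approximates the optimal output distribution of a finite rate-distortion problem by Taylor polynomials in the Lagrange multiplier $\beta$. Bounds on its cost per grid point are known. We determine how many grid points it needs in the worst case.

Consider a problem with $M\ge3$ reproduction letters, on a range where $\beta$ varies by at most a factor of two. Suppose that all cluster masses are at least $\delta$ there, and that the Blahut-Arimoto iteration has spectral gap at least $\lambda$. The optimal solution then has no bifurcation in this range. For fixed $M$, order $l$ and $\delta\le 1/(64M)$, we prove that the worst-case number of grid points for an error $\varepsilon\le1/10$ is
$$\Theta\big(\log^{M-2}(1/\lambda)\;\varepsilon^{-1/(l+1)}\big)\qquad\text{as }\lambda\to0 .$$
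The lower bound holds for every piecewise polynomial approximation of degree $l$. It comes from problems in which an optimal cluster mass follows an iterated Chebyshev polynomial. The upper bound is attained by Taylor expansions about exact roots on a non-uniform grid, with a constant independent of the source and the distortion. A uniform grid can require $\Omega(\lambda^{-1/2})$ points, already for $M=4$.

## 1 Introduction

A rate-distortion (RD) problem consists of a source $X\sim p_X$ on $N$ letters, a reproduction alphabet $\{0,\dots,M-1\}$, and a finite distortion $d(x,j)\ge0$. Its curve is traced by minimizing $I(X;\hat X)+\beta\,\mathbb E[d(X,\hat X)]$ over test channels, for $\beta>0$ [3]. An optimal channel is determined by its output marginal $\boldsymbol r$. This marginal maximizes the concave function $\mathbb E\log Z$ over the simplex, where
$$a_j:=e^{-\beta d(X,j)},\qquad Z:=\sum_j r_ja_j .$$
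The Blahut-Arimoto (BA) algorithm [4] iterates the map $BA_\beta[\boldsymbol r]_j:=r_j\,\mathbb E[a_j/Z]$, whose fixed points are called *roots*. Its convergence to a root of full support is governed by the smallest eigenvalue $\lambda$ of the Jacobian of $Id-BA_\beta$. When $\lambda$ is small, each further digit asymptotically costs on the order of $1/\lambda$ iterations [2].

Agmon [1] proposed following the optimal root $\boldsymbol r_\beta$ by Taylor expansions in $\beta$. For each fixed problem, his method of order $l$ has error $O(|\Delta\beta|^l)$ while all cluster masses exceed a threshold $\delta$ [1, Theorem 5]. Its cost is bounded by an expression linear in $N$, multiplied by the number of grid points [1, Theorem 6]. That number is not bounded uniformly there. The computational difficulty is attributed mainly to bifurcations, and adaptive steps, adaptive orders and Padé approximants are suggested as improvements [1, Sections 3.4 and 7].

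We ask how far such improvements can go when there is no bifurcation at all.

First, we construct problems whose optimal root keeps all masses above $1/(64M)$, while one mass swings between about $1/8$ and $3/8$ a total of $n^{M-2}$ times (Theorem 1). For fixed $M$, these problems have $O(n^2)$ source letters and a spectral gap of at least $e^{-O(n)}$. No choice of steps, orders or Padé approximants describes such a root to error $1/10$ with fewer than $n^{M-2}$ coefficients.

Second, we show that these examples are worst possible for fixed $M$, $\delta$ and $l$, on ranges where $\beta$ at most doubles (Theorem 2 and Corollary 3). The number of Taylor steps is thus polylogarithmic in $1/\lambda$, with exponent exactly $M-2$. Third, we show that a fixed step size, as used in [1], can make it polynomial in $1/\lambda$ (Proposition 5).

Long solution paths are known for support vector machines and the Lasso [8, 10], where they arise from changes of the active set. Closer to our construction is that of Deza, Nematollahi, Peyghami and Terlaky [6], who bend an analytic central path by giving constraints very unequal weights. We also use the familiar fact that composition multiplies oscillations, as in Telgarsky [13].

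For upper bounds, the classical analysis of path following counts steps by integrating a condition number [11]. Telen, Van Barel and Verschelde [12] choose steps by locating nearby complex singularities. The closest work to our upper bound is that of Friedland and Yomdin [7]. They cover a compact part of a level set of a fixed polynomial with non-degenerate critical points, using a number of holomorphic charts logarithmic in the distance to those points. Our cover is of the same kind, but it is uniform over equations with arbitrarily many terms and arbitrary real exponents. We know of no earlier matching bounds for RD roots.

Part I states the results. Part II presents the ideas and intermediate results behind them, and Part III contains the remaining proofs.

**Notations.** Vectors are boldface. A reproduction letter is also called a *cluster*, and $r_j$ is its *mass*. We write $r_\beta(j)$ for the masses of $\boldsymbol r_\beta$. The Chebyshev polynomials are defined by $T_n(\cos\vartheta)=\cos n\vartheta$. For an interval $J$ of length $|J|$, we denote by $\mathbb D_J$ the open complex disc of radius $2|J|$ about its midpoint. Positive constants $c,C$ may change between occurrences, and are absolute unless a dependence is stated.

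# Part I. How many grid points does root tracking need?

This part defines the quantities to be bounded, and then states the lower and upper bounds.

## 2 Roots between bifurcations

A distribution of full support is a root exactly when
$$\sum_j r_j=1,\qquad \mathbb E[a_0/Z]=\dots=\mathbb E[a_{M-1}/Z],\tag{2.1}$$
since the common value must then be $1$. By concavity, such a root is optimal. The Jacobian of $Id-BA_\beta$ there is $\operatorname{diag}(\boldsymbol r)H$, where $H_{ij}:=\mathbb E[a_ia_j/Z^2]$. Its eigenvalues lie in $[0,1]$, and we call the smallest one the *gap*. The Jacobian is similar to $\operatorname{diag}(\boldsymbol r)^{1/2}H\operatorname{diag}(\boldsymbol r)^{1/2}$, so
$$\min_j r_j\cdot\lambda_{\min}(H)\le\text{gap}\le\lambda_{\min}(H).\tag{2.2}$$

Let $\delta,\lambda>0$. We call a problem **$(\delta,\lambda)$-regular** on a compact interval $I$ if, for every $\beta\in I$, it has a root $\boldsymbol r_\beta$ with all masses at least $\delta$ and gap at least $\lambda$.

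In that case $\mathbb E\log Z$ is strictly concave, so $\boldsymbol r_\beta$ is the unique optimum. It is analytic on $I$ by the implicit function theorem. Assumption 3 of [1] holds on $I$ as well. Indeed, the Jacobians of $BA_\beta$ in encoder and in marginal coordinates are the two products of one pair of matrices, and so share their non-zero eigenvalues.

Let $K_{\rm poly}(l,\varepsilon)$ be the least number of intervals into which $I$ can be divided so that, on each, every mass is uniformly within $\varepsilon$ of a polynomial of degree at most $l$. Define $K_{\rm Taylor}(l,\varepsilon)$ in the same way, but require the polynomials to be the $l$-th order Taylor expansions of $\boldsymbol r_\beta$ at the right endpoints. Clearly $K_{\rm poly}\le K_{\rm Taylor}$. The algorithms of [1] output piecewise polynomials, so lower bounds on $K_{\rm poly}$ apply to them.

## 3 Bounds on the number of grid points

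### 3.1 The lower bound

Write $I_0:=[2.98,\,3.02]$.

**Theorem 1 (Oscillating roots without bifurcations).** *Let $M\ge3$ and $n\ge2$ be integers, and set $\nu:=n^{M-2}$. There is an RD problem with $M$ reproduction letters and $N\le CM^3n^2\log^2M$ source letters which is $\big(\frac1{64M},\,M^{-CM^2n}\big)$-regular on $I_0$, and whose optimal root satisfies*
$$\Big|\,r_\beta(M-1)-\tfrac14+\tfrac18T_\nu\big(50(\beta-3)\big)\Big|\le e^{-2Mn}\qquad(\beta\in I_0).\tag{3.1}$$
*For every $l\ge0$ and $0<\varepsilon\le1/10$, the following hold.*

*(a) Every piecewise rational approximation of $r_\beta(M-1)$ on $I_0$, with error at most $\varepsilon$ and with numerators and denominators of degree at most $l$, has at least $\nu/(l+1)$ pieces.*

*(b) If $n\ge n_0(l)$, a threshold depending only on $l$, then*
$$K_{\rm poly}(l,\varepsilon)\ge\frac{\nu\,\varepsilon^{-1/(l+1)}}{320\,(l+2)^2}.$$

The proof is in Section A.3. It shows that a piece of degree $l$ covers at most $l+1$ of the $\nu+1$ extrema of $T_\nu$. Hence at least $\nu$ coefficients are needed even when the degree varies between pieces.

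For fixed $M$, problems with at most $N$ source letters can therefore require $\Omega(N^{(M-2)/2})$ coefficients. Taking $n=2$ gives $2^{M-2}$ coefficients, with $N$ polynomial in $M$.

### 3.2 A matching upper bound

**Theorem 2 (Few discs cover a root).** *Let $M\ge2$, and let an RD problem be $(\delta,\lambda)$-regular on $I\subseteq[\beta_0/2,\beta_0]$. Then $I$ is covered by at most $C\log^{M-2}(e/\lambda)$ intervals $J$, for each of which the root extends holomorphically from $I\cap J$ to $\mathbb D_J$, with coordinates of modulus at most $2$. Consequently,*
$$K_{\rm Taylor}(l,\varepsilon)\le C\log^{M-2}(e/\lambda)\;\varepsilon^{-1/(l+1)}\qquad(l\ge0,\ 0<\varepsilon\le1).$$
*The constants depend only on $M$ and $\delta$.*

The proof is in Section B.2. No restriction is placed on $N$, on the source probabilities, or on the size of the distortions. For $M=2$, the bound does not even depend on the gap. Longer ranges of $\beta$ can be split into ranges of this form.

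Choosing $n=\lfloor\log(1/\lambda)/(CM^2\log M)\rfloor$ in Theorem 1 now gives our main conclusion.

**Corollary 3.** *Fix $M\ge3$, $l\ge0$ and $0<\delta\le1/(64M)$. Consider all problems with $M$ reproduction letters which are $(\delta,\lambda)$-regular on an interval whose endpoints have ratio at most $2$. For all sufficiently small $\lambda$ and all $0<\varepsilon\le1/10$, the largest values of $K_{\rm poly}$ and of $K_{\rm Taylor}$ are both*
$$\Theta\big(\log^{M-2}(1/\lambda)\;\varepsilon^{-1/(l+1)}\big),$$
*with constants depending only on $M$, $l$ and $\delta$.*

These bounds concern the number of expansions of the root. We do not bound the cost of finding the grid, or of correcting the root at each grid point. The lower bound concerns the root rather than the value of the RD function, and its examples use exponentially small source probabilities.

### 3.3 Arbitrary paths, and uniform grids

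The construction behind Theorem 1 is not limited to Chebyshev polynomials.

**Corollary 4.** *Let $M\ge3$ and $\varepsilon>0$, and let $\boldsymbol\pi$ be a continuous map from $I_0$ to the simplex on $M-1$ letters. There is an RD problem, regular on $I_0$ for some $\delta,\lambda>0$, whose optimal root is uniformly within $\varepsilon$ of $\big(\frac12,\frac12\boldsymbol\pi(\beta)\big)$.*

This is proved in Section 4. The next example, verified in Section A.4, shows how much can be lost by fixing the step size.

**Proposition 5.** *For every $0<\eta\le1/2$ there is a problem with $N=6$ and $M=4$ which is $(1/8,c\eta)$-regular on $[0.4,0.6]$ and has the following property. If polynomials of degree at most $l\ge1$ on $K$ equal parts of this interval approximate its root to error $1/100$, then $K\ge c\,\eta^{-1/2}/l^2$.*

By Theorem 2, a non-uniform grid of $O(\log^2(1/\eta))$ points suffices for the same problem.

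# Part II. The ideas underlying the bounds

A root has $M-1$ degrees of freedom. One of them always varies slowly. Each of the other $M-2$ can multiply the number of grid points by about $\log(1/\lambda)$, and by no more. Section 4 explains how this factor is achieved, and Section 5 explains why it cannot be exceeded.

## 4 Making a root evaluate polynomials

We use the partial sums $y_j:=r_0+\dots+r_j$ as variables. The equation belonging to $y_j$ is $\mathbb E[(a_j-a_{j+1})/Z]=0$. It involves only those source letters whose distortions differ at $j$ and $j+1$.

We divide the source into stages of rapidly decreasing probability. Stage $0$ holds $y_0$ near $1/2$. Stage $j$ sets $y_j$ as a function of $\beta$ and $y_{j-1}$, and is too light to disturb earlier stages appreciably.

**Proposition 6.** *Let $k:=M-2\ge1$, $B\ge2$, $0<\eta\le1/4$, and $\Lambda:=M\log B+\log(1/\eta)$. Let $f_1,\dots,f_k$ be real polynomials in $(\beta,w)$, with $f_1$ independent of $w$. Suppose that $|f_j|\le B$ for complex $|\beta-3|\le1$, $|w|\le10$. Define*
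$$\bar x_0:=0,\qquad\bar x_j(\beta):=f_j(\beta,\bar x_{j-1}(\beta)),$$
$$\Omega:=\{\beta\in\mathbb C:\ |\beta-3|<\tfrac1{25},\ |\bar x_j(\beta)|<\tfrac12\text{ for all }j\}.$$
*There is an RD problem with $M$ reproduction letters and $N\le CM\Lambda^2$ for which (2.1) has a holomorphic solution on $\Omega$, real for real $\beta$, with*
$$\big|y_j(\beta)-\tfrac12-\bar x_j(\beta)\big|\le\eta\qquad(0\le j\le k).$$
*At a real $\beta\in\Omega$ where all its masses are at least $\delta>0$, the gap is at least $\delta e^{-CM\Lambda}$.*

*Proof of Corollary 4.* Approximate $\boldsymbol\pi$ by a polynomial path $\tilde{\boldsymbol\pi}$ in the interior of the simplex. Apply Proposition 6 to $f_j:=\frac12(\tilde\pi_1+\dots+\tilde\pi_j)$, with $\eta$ small enough. ∎

Proposition 6 is proved in Section A.2. A source letter can contribute approximately a multiple of $e^{-\beta u}/(\frac12+we^{-\beta v})$ to an equation. The following quantitative approximation of Runge type shows that such contributions suffice. Its second estimate controls the nonlinear terms that we neglect.

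**Lemma 7.** *Let $0<\gamma\le1/10$. Let $\phi$ be holomorphic near $\{|\beta-3|\le1,\ |w|\le10\}$, real at real points, and bounded by $1/\gamma$ on this set. There are at most $C\log^2(1/\gamma)$ pairs $u,v\ge3$ and real coefficients $c_{uv}$ such that, for $|\beta-3|\le1/25$ and $|w|\le1$,*
$$\Big|\phi-\sum\frac{c_{uv}\,e^{-\beta u}}{\frac12+we^{-\beta v}}\Big|\le\gamma,\qquad\sum|c_{uv}|\,|e^{-2\beta u}|\le\gamma,\qquad\sum|c_{uv}|\le\gamma^{-C_0},$$
*where $C_0$ is an absolute constant.*

## 5 Releasing the masses one at a time

For the upper bound, we freeze the masses at a nearby point of a fixed lattice and then release them one at a time. Releasing a mass amounts to solving one more equation. This can be done holomorphically wherever a certain normalized residual stays bounded.

Two difficulties arise. The first is that the Jacobian may change quickly where it is nearly singular. We control it through determinants which are exponential sums in $\beta$ with boundedly many terms. The next lemma, proved in Section B.1, does this independently of $N$.

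**Lemma 8.** *Let $f$ be a random function on a finite probability space. Suppose that each realization has the form $\sum_{i=1}^qc_ie^{\xi_iz}$, with $c_i\in\mathbb R$ and $\xi_i\in[-1,1]$, and put $g(z):=\mathbb E[f(z)^2]$. Let $L\ge1$, and let $Y$ be a compact interval of length at most $L$. Suppose that $g\ge e^{-L}$ on $Y$, and that $g\le e^L$ at all real points within distance $1$ of $Y$.*

*Then $Y$ can be divided into at most $CL$ intervals $Y'$ of length at most $1$ such that*
$$\mathbb E|f(z)|^2\le C\,g(y)\qquad\text{for }y\in Y',\ z\in\mathbb C,\ |z-y|\le|Y'|.$$
*The constants depend only on $q$.*

The second difficulty is to count the discs on which a residual stays bounded, without losing a logarithmic factor. We show that every small disc is accompanied by two points at which the residual takes prescribed values. Jensen's formula then counts those points. The next proof is a rescaling argument in the manner of Zalcman [15].

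**Lemma 9.** *There is an absolute constant $Q\ge2$ with the following property. Let $h$ be holomorphic on $|z|<Q$, with $|h(0)|\le1$ and $\max_{|z|\le1}|h|=2$. Then $h^{-1}(\{3,-3\})$ contains two points at distance at least $1/Q$.*

*Proof.* Otherwise, take counterexamples $h_Q$ with $Q\to\infty$. The sets $h_Q^{-1}(\{\pm3\})$ avoid the unit disc and have diameters tending to zero. Along a subsequence, they either converge to a point $\zeta$ with $|\zeta|\ge1$, or eventually miss every compact set. In the latter case put $\zeta:=1$.

By Montel's theorem and $|h_Q(0)|\le1$, a further subsequence converges locally uniformly on $\mathbb C\setminus\{\zeta\}$ to a holomorphic $h$ with $|h(0)|\le1$. By Hurwitz's theorem, $h$ omits $\pm3$. Picard's theorem, applied to $h(\zeta+e^z)$, shows that $h$ is constant. The convergence is uniform on $|z|=|\zeta|+1$, and hence inside that circle by the maximum principle. This contradicts $\max_{|z|\le1}|h_Q|=2$. ∎

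The last lemma is a version of the counting argument behind well-separated pair decompositions [5]. We prove it using the farthest-first ordering of Gonzalez [9].

**Lemma 10.** *Let $\Sigma\subset\mathbb C$ be finite and $R\ge1$. Consider the real dyadic intervals $J$ for which some two points of $\Sigma$ are within $R|J|$ of $J$ and at least $|J|/R$ apart. There are at most $C|\Sigma|$ such intervals, where $C$ depends only on $R$.*

*Proof.* Order $\Sigma$ so that each $z_i$ is a point farthest from its predecessors. Call this distance $\rho_i$, with $\rho_1:=\infty$. The $\rho_i$ are non-increasing.

Given $J$, put $t:=|J|/(3R)$. Every point of $\Sigma$ is within $t$ of some $z_i$ with $\rho_i\ge t$. The two given points yield two distinct such $z_i$. The later one satisfies $t\le\rho_i\le(2R+2)|J|$ and lies within $(R+1)|J|$ of $J$. For a given $i$, at most $C$ dyadic intervals meet these conditions. ∎

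# Part III. Proofs and technical details

## A Proofs for the lower bounds

### A.1 Proof of Lemma 7

We first approximate in $w$, and then in $\beta$.

For an integer $K$ and $0\le i<K$, put $v_i:=3+i/K$ and $\tau_i:=2e^{-\beta v_i}$. When $|\beta-3|\le1$, we have $2e^{-16}\le|\tau_i|<1/200$. Let $\Pi(w):=\prod_i(1+\tau_iw)$, and let $R(w)$ be the Taylor polynomial of degree $K-1$ of $\phi\Pi$ at $w=0$.

By Cauchy's estimate, the $j$-th Taylor coefficient of $\phi\Pi$ has modulus at most $\gamma^{-1}1.05^K10^{-j}$. For $|w|\le1$ we have $|\Pi|\ge0.995^K$, and so
$$|\phi-R/\Pi|\le2\gamma^{-1}9^{-K}\le\gamma/2$$
for a suitable $K\le C\log(1/\gamma)$. Partial fractions give
$$\frac R\Pi=\sum_i\frac{\psi_i(\beta)}{\frac12+we^{-\beta v_i}},\qquad\psi_i=\frac{R(-1/\tau_i)}{2\prod_{i'\ne i}\big(1-e^{-\beta(i'-i)/K}\big)}.$$
Since $|1-e^{-z}|\ge c|z|$ for $|z|\le4$, the product has modulus at least $(c/K)^{K-1}\,i!\,(K-1-i)!\ge e^{-CK}$. The numerator has modulus at most $e^{CK}/\gamma$. Thus each $\psi_i$ is holomorphic, real at real points, and bounded by some $B_1\le\gamma^{-C}$ on $|\beta-3|\le1$.

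Now put $t:=e^{-\beta}$ and $t_0:=e^{-3}$. The map $-\log t$ sends the disc $|t-t_0|\le t_0/2$ into $|\beta-3|<1$. For an integer $U\ge3$, expand
$$t^{-U}\psi_i(-\log t)=\sum_j\alpha_j(t-t_0)^j,\qquad|\alpha_j|\le B_1(2/t_0)^{U+j}.$$
Define the coefficients by
$$\sum_{u=U}^{2U-1}c_{uv_i}t^u:=t^U\sum_{j<U}\alpha_j(t-t_0)^j.$$
If $|\beta-3|\le1/25$, then $|t-t_0|\le t_0/20$. This polynomial then differs from $\psi_i$ by at most $B_1\,2.1^U\sum_{j\ge U}10^{-j}\le2B_14^{-U}$.

Moreover, for every $s>0$,
$$\sum_u|c_{uv_i}|s^u\le s^U\sum_{j<U}|\alpha_j|(s+t_0)^j\le B_1\Big[\frac{2s}{t_0}\Big(2+\frac{2s}{t_0}\Big)\Big]^U.$$
For $s=|t|^2\le(1.05\,t_0)^2$ the bracket is less than $1/4$. For $s=1$ it is an absolute constant. Choose $U\le C\log(1/\gamma)$ with $6KB_14^{-U}\le\gamma/2$. Since $|\frac12+we^{-\beta v_i}|\ge1/3$, summing over $i$ gives all three estimates. ∎

### A.2 Proof of Proposition 6

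**The problem.** For a small absolute constant $c$, put
$$\gamma:=c\,\eta\,(2B)^{-k},\qquad\kappa:=\gamma^{C_0+1},\qquad\theta:=\kappa^2.$$
Then $\log(1/\gamma)\le C\Lambda$. For each $1\le j\le k$, apply Lemma 7 to $\phi_j:=\beta^2f_j/(1-e^{-\beta})$, which is bounded by $19B\le1/\gamma$. Call the resulting coefficients $c^j_{uv}$.

Stage $j$, for $0\le j\le k$, contains two source letters called *anchors*. For $j\ge1$, it also contains one *driver* for each non-zero $c^j_{uv}$. Their distortions and weights are as follows.

| Source letter | cluster $0$ | clusters $1,\dots,j-1$ | cluster $j$ | clusters $>j$ | weight |
|---|---|---|---|---|---|
| first anchor | $0$ | $0$ | $0$ | $\gamma$ | $\theta^j/(2\gamma^2)$ |
| second anchor | $\gamma$ | $\gamma$ | $\gamma$ | $0$ | $\theta^j/(2\gamma^2)$ |
| driver, $c^j_{uv}>0$ | $0$ | $v$ | $u$ | $u+1$ | $\theta^jc^j_{uv}$ |
| driver, $c^j_{uv}<0$ | $0$ | $v$ | $u+1$ | $u$ | $-\theta^jc^j_{uv}$ |

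Let $p_X$ be proportional to the weights, whose sum is at most $3\gamma^{-2}$. There are at most $CM\Lambda^2$ source letters.

**The equations.** Write $y_0=\frac12+\kappa x_0$ and $y_j=\frac12+x_j$ for $1\le j\le k$, and set $y_{k+1}=1$. All estimates below hold on the complex domain $|\beta-3|<1/25$, $\max_j|x_j|\le1$.

Equation $j$ states that the weighted sum of $(a_j-a_{j+1})/Z$ over the source letters vanishes. Earlier stages do not contribute to it, and neither do the anchors of later stages.

Put $s:=1-e^{-\beta\gamma}$. After division by $\theta^j$, the anchors of stage $j$ contribute
$$\frac1{2\gamma^2}\cdot\frac{s^2(1-2y_j)}{(1-sy_j)(1-s+sy_j)}=\beta^2\big(\tfrac12-y_j\big)\big(1+O(\gamma)\big).$$

For a driver of stage $j$,
$$\big|Z-\tfrac12-we^{-\beta v}\big|\le2\kappa+4|e^{-\beta u}|,$$
where $w=x_{j-1}$ if $j\ge2$, and $w=0$ if $j=1$. In particular $|Z|\ge1/3$. By the three estimates of Lemma 7, the drivers of stage $j$ contribute
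$$(1-e^{-\beta})\sum\frac{c^j_{uv}e^{-\beta u}}Z=\beta^2f_j(\beta,x_{j-1})+O(\gamma).$$

The drivers of all later stages together contribute $O(\theta\gamma^{-C_0})=O(\kappa\gamma)$.

Divide equation $0$ by $\kappa\beta^2$ and the others by $\beta^2$. With $f_0:=0$, the system (2.1) takes the form
$$x_j=f_j(\beta,x_{j-1})+e_j(\beta,\boldsymbol x)\qquad(0\le j\le k),\tag{A.1}$$
where each $e_j$ is holomorphic, real at real points, and bounded by $C\gamma$.

**Solving them.** Fix $\beta\in\Omega$ and use the norm $\|\boldsymbol x\|:=\max_j(2B)^{-j}|x_j|$. On the ball $\|\boldsymbol x-\bar{\boldsymbol x}\|\le\eta(2B)^{-k}$, we have $|x_j-\bar x_j|\le\eta$ and $|x_j|\le3/4$.

Cauchy's estimate gives $|\partial_wf_j|\le B/9$ there. Applied along complex lines, it also gives $|e_j(\beta,\boldsymbol x)-e_j(\beta,\boldsymbol x')|\le C\gamma\max_i|x_i-x_i'|$. For $c$ small enough, the right side of (A.1) therefore has Lipschitz constant at most
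$$\tfrac1{18}+C\gamma(2B)^k\le\tfrac12.$$
It moves the center of the ball by at most $C\gamma\le\frac12\eta(2B)^{-k}$. Hence its iterates, started at $\bar{\boldsymbol x}(\beta)$, converge uniformly on $\Omega$ to a solution in the ball. This solution is holomorphic, and is real for real $\beta$.

**The gap.** Let $\beta$ be real and the masses positive. Then $0<Z\le1$ and $s\ge\gamma$. For $\boldsymbol v\in\mathbb R^M$, put $V_j:=v_0+\dots+v_j$ and $V:=V_{k+1}$.

At the two anchors of stage $j$, the sum $\sum_iv_ia_i$ equals $V-s(V-V_j)$ and $V-sV_j$. Their squares add up to
$$\tfrac12\big[(2-s)^2V^2+s^2(V-2V_j)^2\big]\ge c\gamma^2(V^2+V_j^2).$$
Since $\sum_iv_i^2\le4(V^2+\sum_{j\le k}V_j^2)$, we obtain $\lambda_{\min}(H)\ge c\gamma^2\theta^k\ge e^{-CM\Lambda}$. Now apply (2.2). ∎

### A.3 Proof of Theorem 1

Put $z:=50(\beta-3)$ and $k:=M-2$. Set $(m_j,\alpha_j):=\big(\frac{3j}{32M},\frac1{32M}\big)$ for $1\le j<k$, and $(m_k,\alpha_k):=(\frac14,\frac18)$. Define
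$$f_1:=m_1+\alpha_1T_n(z),\qquad f_j:=m_j+\alpha_jT_n\Big(\frac{w-m_{j-1}}{\alpha_{j-1}}\Big)\quad(j\ge2).$$
Since $T_n\circ T_{n^{j-1}}=T_{n^j}$, we have $\bar x_j=m_j+\alpha_jT_{n^j}(z)$.

The inequality $|T_n(\zeta)|\le(2|\zeta|+1)^n$ allows us to take $B=(800M)^n$. Apply Proposition 6 with $\eta=e^{-2Mn}$, so that $\Lambda\le CMn\log M$.

On $I_0$, consecutive terms of $0,\bar x_1,\dots,\bar x_k,\frac12$ increase by at least $1/(32M)$. Thus $I_0\subset\Omega$, and every mass is at least $1/(32M)-2\eta\ge1/(64M)$. The bounds on $N$ and on the gap follow. So does (3.1), because $r_{M-1}=1-y_k$.

**Proof of (a).** At the $\nu+1$ extremal points of $T_\nu$, the function $r_\beta(M-1)-\frac14$ alternates in sign and has modulus above $1/10$. A rational piece of the approximation has no poles on its interval. If it covers one of these points, it is not identically $\frac14$, and so takes that value at most $l$ times. Hence it covers at most $l+1$ of the points.

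**Proof of (b).** The set $\Omega$ contains every $\beta$ with $z=\cos\vartheta$ and $|\operatorname{Im}\vartheta|\le1/\nu$, since then $|T_{n^j}(z)|\le\cosh1<1.6$ for $0\le j\le k$.

Fix $z_0=\cos\vartheta_0\in[-\frac12,\frac12]$, with $0<\vartheta_0<\pi$. Write $z=z_0+\zeta/\nu$, where $|\operatorname{Re}\zeta|\le5$ and $|\operatorname{Im}\zeta|\le\frac12$. For large $n$,
$$\nu\vartheta=\nu\vartheta_0-\omega\zeta+O(1/\nu),\qquad\omega:=1/\sin\vartheta_0\in[1,2/\sqrt3].$$
This rectangle therefore corresponds to a subset of $\Omega$. On it,
$$F(\zeta):=2-8r_\beta(M-1)=\cos(\nu\vartheta_0-\omega\zeta)+O(1/n).$$
The $(l+1)$-st derivative of the cosine has modulus at least $1/2$ on some unit subinterval of $[0,4]$. By Cauchy's estimate, $|F^{(l+1)}|\ge1/4$ there once $n\ge n_0(l)$. Call it a *test interval*. The choices $z_0=-\frac12+5i/\nu$, for $0\le i\le\nu/5$, give between $\nu/5$ and $\nu$ disjoint test intervals in $I_0$.

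Suppose that a polynomial piece overlaps a test interval in $\zeta$-length $h$. Take the $(l+1)$-st finite difference of $F$ across the overlap. This annihilates polynomials of degree $l$, so
$$\tfrac14\big(h/(l+1)\big)^{l+1}\le2^{l+1}\cdot8\varepsilon.$$
Hence $h\le64(l+1)\varepsilon^{1/(l+1)}$, and there are at least $\nu\varepsilon^{-1/(l+1)}/(320(l+1))$ overlaps of positive length. With $K$ pieces there are at most $K+\nu$ such overlaps. By (a), $K+\nu\le(l+2)K$, which proves (b). ∎

### A.4 Proof of Proposition 5

Take as rows of $d$ the four cyclic shifts of $(0,1,3,1)$, each with probability $(1-\eta)/4$. Add the rows $(0,5,0,5)$ and $(5,0,5,0)$, with probabilities $2\eta/3$ and $\eta/3$. Put
$$t:=e^{-\beta},\qquad\sigma:=1+2t+t^3,\qquad\mu:=1-2t+t^3,\qquad b:=\tanh(5\beta/2).$$
On $[0.4,0.6]$ we have $3/4<b<1$. The function $\mu$ has exactly one zero there, a simple one at $\beta_c=\log\frac{1+\sqrt5}2$.

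Consider $\boldsymbol r=\frac14(1+x,1-x,1+x,1-x)$. The problem is invariant under shifting the clusters by two. So $\boldsymbol r$ is a root if $\partial_x\mathbb E\log Z=0$, which reads
$$(1-\eta)\frac{\mu^2x}{\sigma^2-\mu^2x^2}=\eta\,b\,\frac{\frac13-bx}{1-b^2x^2}.\tag{A.2}$$
This has a solution $0<x\le1/(3b)<1/2$, so all masses exceed $1/8$.

The circulant part of the matrix $e^{-\beta d}$ has eigenvalues $\sigma$, $\mu$, and $1-t^3$ twice. It is singular only at $\beta_c$, with kernel spanned by $(1,-1,1,-1)$. The two extra rows do not annihilate this vector. By compactness, the least singular value of the $6\times4$ matrix is at least $c$ throughout the interval. All source probabilities are at least $\eta/4$, so (2.2) gives a gap of at least $c\eta$.

At $\beta_c$, we have $x=1/(3b)$ and $r_0>1/3$. Elsewhere, (A.2) gives $x\le12\eta/\mu^2$. Hence $r_0\le0.275$ when $|\beta-\beta_c|\ge C_1\sqrt\eta$, for an absolute constant $C_1$.

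Let $h$ be the length of a part containing $\beta_c$. If $h\ge2C_1\sqrt\eta$, the polynomial approximating $r_0$ on that part changes by more than $0.03$ over a distance $C_1\sqrt\eta$. It is bounded by $1$, so Markov's inequality bounds its derivative by $2l^2/h$. In either case $h\le Cl^2\sqrt\eta$, as required. ∎

With the two extra rows removed, this example has distinct columns and a uniform root whose Jacobian is singular at $\beta_c$. The non-singularity statement in [1, Theorem 11] thus needs linear independence of the columns of $e^{-\beta d}$, and not only their distinctness. Our definition of regularity includes this independence.

## B Proofs for the upper bound

### B.1 Proof of Lemma 8

Constants in this proof depend only on $q$. After a translation, $Y\subseteq[0,L']$, where $L'$ is the least power of two that is at least $L$. We call the intervals $[i,i+1]$ *cells*. We first bound the total depth of the dips of $g$, and then subdivide each cell according to its depth.

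**Step 1: Growth and approximate convexity.** The vector $\boldsymbol v:=(f,f',\dots,f^{(q-1)})$ satisfies $\boldsymbol v'=\mathsf B\boldsymbol v$, where $\mathsf B$ is a companion matrix of bounded norm with eigenvalues $\xi_i$. Put $w:=\|\boldsymbol v\|_2^2$. Then
$$w(z')\le e^{C|z'-z|}w(z).\tag{B.1}$$
A non-zero solution $f$ of such a differential equation cannot vanish on an interval. By compactness of the sets of exponents and of unit initial vectors, $\int_y^{y+1}f^2\ge c\,w(y)$. Hence
$$w(z)\le C\int_y^{y+1}f^2\qquad(y\in\mathbb R,\ |z-y|\le6).\tag{B.2}$$

Newton's interpolation formula at the real nodes $\xi_i$ gives $\|e^{i\tau\mathsf B}\|\le C(1+|\tau|)^{q-1}$ for real $\tau$. Indeed, the $j$-th divided difference of $\xi\mapsto e^{i\tau\xi}$ has modulus at most $|\tau|^j$.

For an event $\mathcal A$, put $\omega_{\mathcal A}(y):=\log\mathbb E[w(y)1_{\mathcal A}]$. Write $\omega$ when $\mathcal A$ is the whole space. Let $y=\alpha y_0+(1-\alpha)y_1$, with $\alpha\in[0,1]$ and $h:=y_1-y_0>0$. Consider the $L^2$-valued function $1_{\mathcal A}\boldsymbol v(z)e^{(z-y)^2/h^2}$. It is bounded on the strip between $y_0$ and $y_1$, and its squared norm on the line $\operatorname{Re}z=y_i$ is at most $C(1+h)^{2q}e^{\omega_{\mathcal A}(y_i)}$. The three-lines theorem gives
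$$\omega_{\mathcal A}(y)\le\alpha\,\omega_{\mathcal A}(y_0)+(1-\alpha)\,\omega_{\mathcal A}(y_1)+C\log(2+h).\tag{B.3}$$

**Step 2: Each realization has few dips.** By (B.2), for a small enough $c_1>0$ the real set $\{f^2<c_1w\}$ contains no interval of length $1$. On the real line, $f^2-c_1w$ is an exponential sum with at most $q^2$ terms. It therefore vanishes identically or has fewer than $q^2$ real zeros. So this set meets at most $q':=2q^2$ cells.

**Step 3: The total depth.** Define the *depth* of cell $i$ by
$$D_i:=\max_{y\in Y\cap[i,i+1]}\big(\omega(y)-\log g(y)\big),$$
with $D_i:=0$ if the cell misses $Y$. By (B.2) and the hypotheses, $0\le D_i\le CL$. We claim that
$$\sum_iD_i\le CL.\tag{B.4}$$

Consider a dyadic block $[a,a+h]$ of $h$ cells. Let $D$ be its $(q'+1)$-st largest depth, or $0$ if $h\le q'$. Put $\omega_j:=\omega(a+jh)$ and
$$\Gamma_1:=\omega_0-2\omega_1+\omega_2,\qquad\Gamma_2:=\omega_1-2\omega_2+\omega_3.$$
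By (B.3), both are at least $-C\log2h$. We show that
$$D\le\Gamma_1+2\Gamma_2+C\log2h.\tag{B.5}$$

This is clear if $D=0$. Otherwise, choose one point $y$ with $\log g(y)\le\omega(y)-D$ in each of $q'+1$ cells of the block. By Step 2, the corresponding events $\{f(y)^2\ge c_1w(y)\}$ cover the probability space. So one of these points $y$, with its event $\mathcal A$, satisfies
$$\omega_{\mathcal A}(a+2h)\ge\omega_2-C,\qquad\omega_{\mathcal A}(y)\le\omega(y)-D+C.$$
Write $y=a+(1-s)h$, with $s\in[0,1]$. Two applications of (B.3) give
$$(2+s)\,\omega_2\le\omega(y)-D+(1+s)\,\omega_3+C\log2h,$$
$$\omega(y)\le s\,\omega_0+(1-s)\,\omega_1+C\log2h.$$
Thus $D\le s\Gamma_1+(1+s)\Gamma_2+C\log2h$, which implies (B.5).

Now sum (B.5) over the blocks of length $h$. The terms $\Gamma_1$ and $\Gamma_2$ telescope, and their total is $O(h)$ because $\omega$ is Lipschitz by (B.1). The sum of $D$ over all dyadic blocks is therefore at most
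$$C\sum_{h=1,2,4,\dots,L'}\Big(h+\frac{L'}h\log2h\Big)\le CL.$$

Finally, merge the blocks in pairs, starting from single cells, and at each merge retain only the $q'$ deepest cells. A merge discards at most $q'$ cells, each of depth at most the value $D$ of the merged block. The cells retained at the end have total depth at most $CL$. This proves (B.4).

**Step 4: Subdividing a cell.** Let $y_0$ maximize $g$ on cell $i$. By (B.2), $|g(z)|\le Cg(y_0)$ for $|z-y_0|\le5$. Jensen's formula shows that $g$ has at most $C$ zeros $\zeta$ with $|\zeta-y_0|\le2$. Landau's lemma [14, §3.9, Lemma α] states that, under such a bound,
$$\Big|\frac{g'(z)}{g(z)}-\sum_\zeta\frac1{z-\zeta}\Big|\le C\qquad(|z-y_0|\le1).$$
For $y\in Y\cap[i,i+1]$ and each such zero, Cauchy's estimate and (B.1) give
$$e^{\omega(y)-D_i}\le g(y)\le Cg(y_0)|y-\zeta|\le Ce^{\omega(y)}|y-\zeta|.$$
Hence $|y-\zeta|\ge ce^{-D_i}$. The total variation of $\log g$ on $Y\cap[i,i+1]$ is thus at most $C(1+D_i)$.

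By (B.4), we can divide $Y$ into at most $CL$ intervals $Y'=[y',y'+h]$, with $h\le1$, on each of which $\log g$ varies by at most $1$. Apply (B.2) to $z\mapsto f(y'+hz)$, whose exponents also lie in $[-1,1]$. Taking expectations gives
$$\mathbb E|f(z)|^2\le C\max_{Y'}g\le Cg(y)$$
for $y\in Y'$ and $|z-y|\le h$. ∎

### B.2 Proof of Theorem 2

Constants in this proof depend only on $M$ and $\delta$. Put $m:=M-1$, $n:=\log(e/\lambda)$ and $[s]:=\{1,\dots,s\}$. We write $|\cdot|$ for the maximum norm of a vector, and $\|\cdot\|$ for the $L^2$ norm of a random variable.

By rescaling $d$, assume that $I\subseteq[1,2]$. Subtracting row minima does not change $BA_\beta$, so assume also that $\min_jd(x,j)=0$ for every $x$. Then $\delta\le Z\le1$ at the roots $\boldsymbol r_\beta$. Also $|a_j|\le1$ and $|\partial_\beta a_j|\le1$ whenever $\operatorname{Re}\beta\ge1/2$.

Eliminate $r_0$, and write $\boldsymbol r=(r_1,\dots,r_m)$. With $b_i:=a_i-a_0$, we have $Z=a_0+\sum_ir_ib_i$. Define
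$$G_i:=\mathbb E[b_i/Z],\qquad\tilde H_{ij}:=-\partial G_i/\partial r_j=\mathbb E[b_ib_j/Z^2].$$
The system (2.1) becomes $G_1=\dots=G_m=0$.

**Step 1: The minors.** For $S\subseteq[m]$ of size $s$, and independent copies $X_1,\dots,X_s$ of $X$, put
$$P_S(\beta):=\frac1{\sqrt{s!}}\det\big(b_i(X_j)\big)_{i\in S,\,j\le s},\qquad g_S(\beta):=\mathbb E[P_S(\beta)^2],$$
with $P_\emptyset:=1$. By the Cauchy-Binet formula, $g_S$ is the Gram determinant of $(b_i)_{i\in S}$. The same formula gives, for $|S|=|S'|=s$,
$$\det\tilde H_{S,S'}=\mathbb E\Big[P_SP_{S'}\prod_{j\le s}Z(X_j)^{-2}\Big].\tag{B.6}$$
By (2.2), $\tilde H\succeq\lambda\,Id$ at the roots. The Gram matrix of the $b_i$ is therefore at least $\delta^2\lambda\,Id$, and
$$g_S\ge e^{-Cn}\quad\text{on }I.\tag{B.7}$$

Each $P_S$ is a sum of at most $q:=2^mm!$ terms $\pm e^{-\xi\beta}/\sqrt{s!}$, with $\xi\ge0$. Take $L:=C'n$ with $C'$ large, and discard the terms with $\xi>L$. On $\operatorname{Re}\beta\ge1/2$, this changes $P_S$ by at most $qe^{-L/2}\le\frac12\min_I\|P_S\|$.

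Lemma 8 applies to the remaining sum, in the variable $z=L\beta$. Take the common refinement of the resulting divisions over all $S$. We obtain a division of $I$ into at most $Cn$ intervals $Y$ such that, for every $S$,
$$\|P_S(\beta)\|\le C\|P_S(\beta_*)\|\qquad(\beta_*\in Y,\ |\beta-\beta_*|\le|Y|).\tag{B.8}$$

**Step 2: Bounded vector fields.** Fix $\beta_*\in I$, and let $\boldsymbol r_*$ be its root. Relabel $b_1,\dots,b_m$ greedily at $\beta_*$, so that each $b_s$ is farthest in $L^2$ from the span of its predecessors. Put $\mu_s:=g_{[s]}/g_{[s-1]}$.

Gram-Schmidt orthogonalization factors the Gram matrix at $\beta_*$ as $\mathsf L\operatorname{diag}(\mu_1,\dots,\mu_m)\mathsf L^{\top}$, with $\mathsf L$ unit lower triangular. The greedy choice gives $|\mathsf L_{ij}|\le1$ and $\mu_1\ge\dots\ge\mu_m$. So the inverse Gram matrix of $b_1,\dots,b_s$ has entries of modulus at most $C/\mu_s$. Its diagonal entries yield
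$$g_S(\beta_*)\le C\,g_{[s-1]}(\beta_*)\qquad(S\subset[s],\ |S|=s-1).\tag{B.9}$$

Let $\kappa<\delta/m$ be a small positive constant. Call $\beta\in\mathbb C$ *$s$-close* to $\beta_*$ if $|\beta-\beta_*|\le\kappa$ and
$$\|P_S(\beta)-P_S(\beta_*)\|\le\kappa\|P_S(\beta_*)\|\qquad\text{for all }S\subseteq[s].$$

Suppose that $\beta$ is $s$-close, and that $\boldsymbol r\in\mathbb C^m$ satisfies $|\boldsymbol r-\boldsymbol r_*|\le\kappa$. Then $Z$ and the $g_S$, for $S\subseteq[s]$, differ from their values at $(\boldsymbol r_*,\beta_*)$ by factors $1+O(\kappa)$. By (B.6) and the Cauchy-Schwarz inequality, the determinant of the leading block $\tilde H_{[s]}$ differs from its value there by $O(\kappa)g_{[s]}(\beta_*)$. That value is at least $g_{[s]}(\beta_*)$. By (B.6) and (B.9), the cofactors of $\tilde H_{[s]}$ are $O(g_{[s-1]}(\beta_*))$.

Fix $\kappa$ small enough. Then the vector field
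$$\boldsymbol V_s(\boldsymbol r,\beta):=\mu_s(\beta)\,\tilde H_{[s]}(\boldsymbol r,\beta)^{-1}\boldsymbol e_s,$$
padded with $m-s$ zeros, satisfies $|\boldsymbol V_s|\le A$ at all such $(\boldsymbol r,\beta)$, for a constant $A\ge1$. Here $\boldsymbol e_s$ is the $s$-th standard basis vector.

The $s$-th coordinate of $\boldsymbol V_s$ is $\mu_s\det\tilde H_{[s-1]}/\det\tilde H_{[s]}$. For real $\boldsymbol r$ and $\beta=\beta_*$, it is at least $1/A$ by (B.6), after enlarging $A$. The flow of $\boldsymbol V_s$ preserves $G_1,\dots,G_{s-1}$ and $r_{s+1},\dots,r_m$, and it decreases $G_s$ at the rate $\mu_s(\beta)$.

**Step 3: Freezing the masses.** Put $\eta:=\kappa/(4mA^2)$, and start from $\boldsymbol r_*$ at $\beta=\beta_*$. For $s=m,m-1,\dots,1$ in turn, flow backwards along $\boldsymbol V_s$ until $r_s\in\eta\mathbb Z$. This takes a time $\tau_s\le A\eta$, and moves the point by at most $A^2\eta$.

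We arrive at a point $\boldsymbol c\in(\eta\mathbb Z)^m$ with $|\boldsymbol c-\boldsymbol r_*|\le mA^2\eta$. Call the greedy order together with $\boldsymbol c$ the *type* of $\beta_*$. There are at most $C$ types, so it suffices to cover the points of one type. We fix that type from now on.

**Step 4: Releasing the masses.** Let $\boldsymbol u_0(\beta):=\boldsymbol c$ on the open set $\Omega_0\subseteq\mathbb C$ where $Z(\boldsymbol c,\beta)\ne0$ for all source letters. Inductively, put
$$h_s(\beta):=G_s(\boldsymbol u_{s-1}(\beta),\beta)/\mu_s(\beta).$$
Let $\boldsymbol u_s(\beta)$ be the result of flowing from $\boldsymbol u_{s-1}(\beta)$ along $h_s(\beta)\boldsymbol V_s(\cdot,\beta)$ for unit time.

The domain $\Omega_s$ of $\boldsymbol u_s$ consists of those $\beta\in\Omega_{s-1}$ for which $g_{[s-1]}g_{[s]}\ne0$ and this trajectory exists with $Z\ne0$ and $\det\tilde H_{[s]}\ne0$. By analytic dependence of differential equations on parameters, $\Omega_s$ is open and $\boldsymbol u_s$ is holomorphic. By construction, $G_1=\dots=G_s=0$ at $\boldsymbol u_s$.

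These functions depend only on the type. At any $\beta_*$ of this type, they retrace Step 3, so $0\le h_s(\beta_*)=\tau_s\le A\eta$.

We now assign to each such $\beta_*$ dyadic intervals $J_1,\dots,J_m$ containing it, with two properties.

1. The disc $\mathbb D_{J_s}$ lies in $\Omega_s$ and within distance $\kappa$ of $\beta_*$. On it, $|\boldsymbol u_s-\boldsymbol r_*|\le(m+2s)A^2\eta<\kappa$.
2. As $\beta_*$ ranges over the type, at most $Cn^{s-1}$ distinct intervals $J_s$ occur.

To obtain property 1, it is enough that all points of $\mathbb D_{J_s}$ are $s$-close to $\beta_*$, satisfy $|h_s|\le2A\eta$, and lie in $\mathbb D_{J_{s-1}}$ if $s\ge2$. The trajectory defining $\boldsymbol u_s$ then has speed at most $2A^2\eta$, and so stays in the region of Step 2.

**Step 5: The first mass.** Put $\xi:=\min\{1,\max_jd(X,j)\}$ and $\sigma:=\|\xi\|$. For $|\beta-\beta_*|\le1/2$, we have $|a_j-1|\le3\xi$, and so $\|b_1(\beta)\|\le6\sigma$.

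At $\beta_*$, we have $\max_ja_j-\min_ja_j\ge\xi/2$, and hence $\max_i|b_i|\ge\xi/4$. The greedy choice gives $\mu_1(\beta_*)=\|b_1\|^2\ge\sigma^2/(16m)$. By Cauchy's estimate, all $\beta$ within a constant distance of $\beta_*$ are $1$-close.

Let $\chi:=\mathbb E[(d(X,0)-d(X,1))1_{\xi<1}]$. Within distance $\kappa$ of $(\boldsymbol r_*,\beta_*)$, we have $1/Z=1+O(\xi)$. Expanding $b_1$ on the event $\xi<1$, and bounding it trivially otherwise, gives
$$G_1(\boldsymbol r,\beta)=\beta\chi+O(\sigma^2).$$
Since $G_1(\boldsymbol r_*,\beta_*)=0$, it follows that $\chi=O(\sigma^2)$. Therefore $|h_1|\le C$ on a disc of constant radius about $\beta_*$. By Cauchy's estimate, $|h_1|\le2A\eta$ on a smaller disc of constant radius. We may thus take $J_1$ of a fixed constant length, which proves both properties for $s=1$.

**Step 6: The other masses.** Let $s\ge2$, and let $Y\ni\beta_*$ be an interval from Step 1. By (B.8) and Cauchy's estimate, there is a constant $c_2$ such that all $\beta$ within $c_2|Y|$ of $\beta_*$ are $m$-close. Put
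$$\rho_1:=\min\{|J_{s-1}|/2,\ c_2|Y|\}.$$
The function $h_s$ is holomorphic on $|\beta-\beta_*|<\rho_1$. With $Q$ from Lemma 9, let $\rho\le\rho_1/Q$ be the largest radius about $\beta_*$ on which $|h_s|\le2A\eta$. Choose $J_s\ni\beta_*$ with $\rho/6<|J_s|\le\rho/3$. Property 1 follows. For property 2 there are three cases.

- If $\rho=|J_{s-1}|/(2Q)$, there are at most $C$ possible intervals $J_s$ for each $J_{s-1}$.
- If $\rho=c_2|Y|/Q$, there are at most $C$ possible intervals $J_s$ for each $Y$, and so at most $Cn$ in total.
- Otherwise, the maximum of $|h_s|$ on $|\beta-\beta_*|\le\rho$ equals $2A\eta$.

In the third case, apply Lemma 9 to $z\mapsto h_s(\beta_*+\rho z)/(A\eta)$. It gives two points within $Q\rho$ of $\beta_*$, at least $\rho/Q$ apart, each of which is a zero of one of the functions
$$\Psi_\pm:=g_{[s-1]}\,G_s(\boldsymbol u_{s-1},\cdot)\pm3A\eta\,g_{[s]}.$$
These two functions are holomorphic and bounded by $C$ on $\mathbb D_{J_{s-1}}$. By (B.7),
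$$|\Psi_\pm(\beta_*)|\ge2A\eta\,g_{[s]}(\beta_*)\ge e^{-Cn}.$$
Let $\Sigma$ be the set of their zeros in the concentric disc of half the radius. Jensen's formula, after a disc automorphism moving $\beta_*$ to the center, gives $|\Sigma|\le Cn$.

The set $\Sigma$ contains our two points, and it depends only on the type and on $J_{s-1}$. Lemma 10, with $R=6Q$, therefore leaves at most $Cn$ possible intervals $J_s$ for each $J_{s-1}$. The three cases together prove property 2.

**Step 7: Conclusion.** Over all types, the intervals $J_m$ cover $I$, and there are at most $Cn^{m-1}=Cn^{M-2}$ of them. On $\mathbb D_{J_m}$, the function $\boldsymbol u_m$ solves (2.1) and stays within $\kappa$ of $\boldsymbol r_*$. All $M$ of its masses thus have modulus at most $2$. For real $\beta$ they are real and positive. By uniqueness of the optimum, $\boldsymbol u_m(\beta)=\boldsymbol r_\beta$ on $I\cap\mathbb D_{J_m}$. This proves the first assertion.

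Keep only the maximal dyadic intervals $J$ of this cover, and put $\theta:=\varepsilon^{1/(l+1)}/4$. Divide each $J\cap I$ into at most $5\varepsilon^{-1/(l+1)}$ parts of length at most $\theta|J|$. The disc of radius $|J|$ about any endpoint of a part lies in $\mathbb D_J$. By Cauchy's estimate, the Taylor remainder on each part is at most
$$2\sum_{i>l}\theta^i\le4\theta^{l+1}\le\varepsilon.$$
This proves the bound on $K_{\rm Taylor}$. ∎
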